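# The price of estimating the Neyman–Pearson likelihood ratio

Claude

*Autonomous unpublished manuscript*

ABSTRACT. One way to test fit is to estimate the alternative density from the first observations, and then run the Neyman–Pearson test against this estimate on the remaining ones. We find the worst-case cost of doing so, over all sample spaces, simple null hypotheses and competing tests, when the data may decide where the sample is cut. The observations are i.i.d. and the level $\alpha$ tends to zero. Powers are compared at alternatives where the competitor's power tends to one, or where the density ratio is at most $\alpha^{-o(1)}$. In this setting every test using $n$ observations is matched by an estimated likelihood ratio test using $\kappa n$, for each $\kappa>e/(e-1)$, and this fails for each $\kappa<e/(e-1)$. The guaranteed efficiency is thus exactly $1-1/e$. The result follows from an integral criterion covering general rules for dividing observations between estimation and testing.

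Suppose instead that the density is fitted $K$ times, with the schedule selected afterwards under a Bonferroni correction. The guaranteed efficiency is then $1-1/U(K)$, where $U$ is the renewal function of the uniform distribution. The two-sample problem with random allocation behaves differently. There, tests which reject when an estimated likelihood ratio reaches $1/\alpha$ have guaranteed efficiency $1/2$, whether the fit is made once or after every observation.

KEY WORDS: *data splitting, density estimation, efficiency, goodness of fit, nonparametric likelihood ratio, renewal function*

## 1. Background, aims and summary

Consider i.i.d. observations $X_1,X_2,\ldots$ from a distribution $P$, and the hypothesis $P=P_0$. Densities will be taken with respect to $P_0$, so that the Neyman–Pearson statistic against a density $f$ is $\prod f(X_i)$. Claeskens and Hjort (2004) proposed inserting a nonparametric estimate $\widehat f$ here, arguing that the test then moves towards the one an oracle would use. They analysed the proposal for log-linear estimates. Behind their analysis lies a question about the principle itself. A statistician who insists on estimating the alternative and then applying the Neyman–Pearson lemma has given up all other tests. How much can be lost?

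The question needs one restriction. If $\widehat f$ is arbitrary, and is evaluated at the data from which it was computed, then for continuous data every rejection region has the form $\{\prod\widehat f(X_i)>1\}$. One takes $\widehat f=1$ outside the region, and puts bumps at the observations inside it. The lemma, however, concerns an alternative chosen before the test data are seen. We therefore always evaluate an estimate on later observations.

A *split test* samples until a stopping time $\tau$, and chooses a density $\widehat f$ and a batch size $N'$ from $X_1,\ldots,X_\tau$. It then applies the Neyman–Pearson test of a prescribed size to

$$\Lambda=\prod_{i=\tau+1}^{\tau+N'}\widehat f(X_i).$$

External randomisation is allowed. Our main result is that split tests with $\tau+N'\le\kappa n$ can match every test based on $n$ observations if $\kappa>e/(e-1)\approx1.582$, and cannot if $\kappa<e/(e-1)$. This holds for levels tending to zero, on sets of alternatives satisfying condition (2.1) below. No smoothness or dimension assumption is involved. In the same setting, products of $K$ estimated likelihood ratios have the following guaranteed efficiencies, when the schedule is selected as in Section 5.

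| $K$ | 1 | 2 | 3 | large |
|---|---|---|---|---|
| efficiency | $1-\frac1e$ | $1-\frac1{e^2-e}$ | $1-\frac1{e^3-2e^2+e/2}$ | $1-\frac1{2K+2/3+o(1)}$ |
| value | 0.632 | 0.786 | 0.850 | |

The efficiency of data splitting was studied in normal examples by Moran (1973) and Cox (1975). Split likelihood ratios underlie the universal inference of Wasserman, Ramdas and Balakrishnan (2020). The loss from splitting has been calculated for Gaussian means by Dunn, Ramdas, Balakrishnan and Wasserman (2023), and for quadratic statistics by Kim and Ramdas (2024). Closest in aim is Gerber, Han and Polyanskiy (2023), who show that held-out classifiers attain minimax rates, or nearly so, for several specific classes. Choosing the split from the data has been proposed for multiple testing (arXiv:2612.44988). At a single fixed alternative, a consistent fit can make the training fraction negligible (arXiv:2612.37368). Here the problem and the competitor are arbitrary and may change with $n$, so learning the alternative can be as hard as detecting it.

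Section 2 extracts density estimates from an arbitrary test. Section 3 constructs problems in which the alternative can be learned only at a prescribed pace. These tools give the integral criterion in Section 4 and the theory for several fits in Section 5. Section 6 treats the two-sample problem, and Section 7 collects some remarks. Two technical proofs are placed in the Appendix.

## 2. From a test to a density estimate

*2.1. Benchmarks.* All objects may depend on $n$, including the sample space $\mathcal X$, and limits are taken as $n\to\infty$. Let $R\subset\mathcal X^n$ be a rejection region with $P_0^n(R)\le\alpha$, where $0<\alpha\to0$. Write

$$L=\log(1/\alpha),\qquad \beta(P)=1-P^n(R),\qquad \|P\|=\inf\{c:P\le cP_0\}\in[1,\infty].$$

A *benchmark* consists of $P_0$, $R$, $\alpha$ and a set $\mathcal A$ of alternatives such that

$$\eta_n=\sup_{P\in\mathcal A}\min\{\beta(P),\,L^{-1}\log\|P\|\}\to0.\tag{2.1}$$

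A test *matches* the benchmark if its power is at least $P^n(R)-o(1)$, uniformly over $\mathcal A$.

Thus $\mathcal A$ may be any set on which the power of $R$ tends uniformly to one, even without absolute continuity. It may also be the set of all densities bounded by a given constant, in which case entire power functions are compared.

*2.2. Predictive densities.* The conditional null probabilities of rejection form a martingale, whose successive ratios are densities. Koning and van Meer (2025) use this martingale to make tests sequential, and the passage from a test to a predictor goes back to Yao (1982). For our purpose there is an obstacle: the evidence may come from one enormous ratio, which fresh data would not repeat. We overcome it by capping such ratios and withholding the corresponding observations from the test.

Call a random function $r_t$ *predictable* if it is determined by $X_1,\ldots,X_{t-1}$.

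LEMMA 1. *For each integer $D$ with $1\le D\le L$ there are predictable densities $r_t\le e^{3L/D}$ such that, for every $P$,*

$$\Pr\Big\{\sum_{t=1}^{n+D}\log r_t(X_t)<L-\log2\Big\}\le\min\big\{2^D\beta(P)^{1/2},\ \beta(P)+2L\|P\|e^{-L/D}\big\}.$$

PROOF. For a string $v$ of $k\le n$ points, put

$$M(v)=\alpha+P_0^{n-k}\{y:(v,y)\in R\}.$$

Then $M\ge\alpha$ and $M(\emptyset)\le2\alpha$. For $k<n$ the function $q_v(x)=M(v,x)/M(v)$ is a density. Let

$$\Gamma=e^{L/D},\qquad S_v=\{q_v>2\Gamma\},\qquad w_v=\Gamma P_0(S_v).$$

The density $q_v$ puts mass at least $2w_v$ on $S_v$. Hence $w_v\le\frac12$, and the function

$$(1+w_v)(q_v1_{S_v^c}+\Gamma1_{S_v})$$

has integral at most $(1+w_v)(1-w_v)\le1$. Add a nonnegative constant to make it a density $r_v$. Since $\Gamma\ge e$, we have $r_v\le3\Gamma+1\le\Gamma^3$.

Read the data one at a time, starting from the empty string. If the current string $v$ is shorter than $n$, use $r_t=r_v$ and write $w_t=w_v$. Then append $X_t$ to $v$, unless $X_t\in S_v$, in which case it is skipped. Once the string has length $n$, use $r_t=1$ and $w_t=0$. Let $v$ be the string and $d$ the number of skips at time $n+D$. By telescoping,

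$$\prod_{t=1}^{n+D}r_t(X_t)\ge\frac{M(v)}{M(\emptyset)}\,\Gamma^d\prod_t(1+w_t).$$

The first factor is always at least $\frac12$, and $\log(1+w_t)\ge w_t/2$. The product is therefore at least $1/(2\alpha)$ in each of the three cases

$$v\in R,\qquad d\ge D,\qquad\textstyle\sum_t w_t\ge2L.$$

For the first bound, note that $d<D$ forces the string to be complete. For a string $(x_1,\ldots,x_n)$ write $S_k=S_{x_1,\ldots,x_{k-1}}$ and $p_k=P(S_k)$. The chance of producing it, with $d_k$ skips just before its $k$th entry, is $\prod_kp_k^{d_k}1\{x_k\notin S_k\}P(\mathrm dx_k)$. Insert the factor $2^{D-\sum d_k}\ge1$ and sum over the $d_k$, to get

$$\Pr\{d<D,\ v\notin R\}\le2^D\int_{R^c}\prod_{k=1}^n\frac{1\{x_k\notin S_k\}}{1-p_k/2}\,\mathrm dP^n.$$

The square of the integrand has $P^n$-integral at most one. This follows by integrating out $x_n,\ldots,x_1$ in turn, using $1-p\le(1-p/2)^2$. The Cauchy–Schwarz inequality gives the bound $2^D\beta(P)^{1/2}$.

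For the second bound, failure without any skip implies $(X_1,\ldots,X_n)\notin R$. Failure with a skip implies a skip at some time $t$ with $w_1+\cdots+w_t<2L$. The $w_t$ are predictable, and the conditional probability of a skip at time $t$ is at most $\|P\|w_t/\Gamma$. The expected number of such skips is thus at most $2L\|P\|/\Gamma$. ■

For a benchmark, let $D\to\infty$ so slowly that $D=o(n)$, $D^2\le L$ and $2^D\eta_n^{1/2}\to0$. Put $r_t=1$ for $t>n+D$. For large $n$, each $P\in\mathcal A$ has either $\beta(P)\le\eta_n$ or $\|P\|\le e^{L/(2D)}$. Lemma 1 therefore gives

$$\Pr\Big\{\sum_t\log r_t(X_t)\ge L-\log2\Big\}\ge P^n(R)-o(1)\quad\text{uniformly over }\mathcal A.\tag{2.2}$$

*2.3. Reproducing the evidence on fresh data.* Averaging predictive densities is a standard way of obtaining a single estimate; see Barron (1987) and Cesa-Bianchi, Conconi and Gentile (2004). We need a version which has leading constant arbitrarily close to one, and an error term free of the sample size. For an interval $I$ of indexes and $0<\varepsilon<1$, let

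$$\widehat f_I=\varepsilon+(1-\varepsilon)\frac1{|I|}\sum_{t\in I}r_t,\qquad\Delta_I=\sum_{t\in I}\log r_t(X_t).$$

LEMMA 2. *Let the $r_t$ be predictable with $0\le r_t\le e^J$, where $J\ge\log2$, and put $\lambda=\varepsilon/(4J)$. Let $I'$ be an interval of indexes later than $I$, and put $\mu=(1-\varepsilon)|I'|/|I|$. Then, for all $P$ and $u>0$,*

$$\Pr\Big\{\sum_{i\in I'}\log\widehat f_I(X_i)<\mu\Delta_I-(1+\mu)u\Big\}\le2e^{-\lambda u}.$$

PROOF. With $\rho=\varepsilon+(1-\varepsilon)r$, we first show that

$$\rho^{-\lambda}\le1-(1-\varepsilon)(r^\lambda-1)\qquad\text{for }0\le r\le e^J.\tag{2.3}$$

The right side minus the left side vanishes at $r=1$. Its derivative is $\lambda(1-\varepsilon)(\rho^{-1-\lambda}-r^{\lambda-1})$, which has the sign of $r^q-\rho$, where

$$q=\frac{1-\lambda}{1+\lambda}\ge1-2\lambda\ge1-\varepsilon.$$

For $r\le1$ we have $\rho\ge r^{1-\varepsilon}\ge r^q$. At $r=e^J$ we have $\rho/r\le1-\varepsilon/2\le e^{-2\lambda J}\le r^{q-1}$, so concavity gives $r^q\ge\rho$ throughout $[1,e^J]$. The difference is thus smallest at $r=1$, which proves (2.3).

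Put $A=\sum_{t\in I}(\int r_t^\lambda\,\mathrm dP-1)$. Successive conditioning, with $x\le e^{x-1}$, gives $\mathrm E\exp(\lambda\Delta_I-A)\le1$. By convexity and (2.3),

$$\int\widehat f_I^{-\lambda}\,\mathrm dP\le1-(1-\varepsilon)A/|I|\le\exp\{-(1-\varepsilon)A/|I|\}.$$

Conditioning on the data up to the end of $I$ now gives

$$\mathrm E\exp\Big\{\mu A-\lambda\sum_{i\in I'}\log\widehat f_I(X_i)\Big\}\le1.$$

By Markov's inequality, both exponents are at most $\lambda u$, except with probability $2e^{-\lambda u}$. Eliminating $A$ completes the proof. ■

For the densities in (2.2), and a fixed $\varepsilon$, we have $\lambda L=\varepsilon D/12\to\infty$. So whenever $|I'|/|I|$ stays bounded,

$$\sum_{i\in I'}\log\widehat f_I(X_i)\ge(1-\varepsilon)\frac{|I'|}{|I|}\Delta_I-o_p(L),\tag{2.4}$$

uniformly in $P$. The evidence per observation achieved during a block is therefore available on any later stretch of data, from a single estimate. Moreover $\Delta_I$ is observable, so it can be used to decide when to stop.

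## 3. Alternatives that reveal themselves slowly

For the converse results we need problems where the evidence per observation, available from an estimate made at time $t$, is limited by a curve of our choosing.

LEMMA 3. *Let $g$ be positive, continuous and nondecreasing on $[0,\infty)$, constant on $[1,\infty)$, with $\int_0^1g>1$. There is a benchmark with $\mathcal X$ and $\mathcal A$ finite, $L$ of exact order $n$, $\beta(P)=0$ and $\|P\|$ uniformly bounded on $\mathcal A$, which has the following property for all large $n$.*

*Draw $P$ uniformly from $\mathcal A$, and fix integers $t,N'\ge0$. Using $X_1,\ldots,X_t$ and external randomisation, choose a density $\widehat f$, and a $[0,1]$-valued test $\phi$ which is a coordinatewise nondecreasing function of $\widehat f(X_{t+1}),\ldots,\widehat f(X_{t+N'})$. Let $a$ be its size under $P_0$, given these choices. Then*

$$\mathrm E\phi\le\exp\{LN'g(t/n)/n\}\,\mathrm Ea+CN'e^{-cn}1\{t<n\},\tag{3.1}$$

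*where $c,C>0$ depend only on $g$.*

The alternatives are products of factors $1+\psi$, with $\psi$ an unknown Walsh function. Each factor is drawn from a dictionary whose size determines when it can be identified. The construction and proof are in the Appendix.

## 4. Letting the data choose the split

*4.1. An integral criterion.* Fix a nonincreasing function $b:[0,\infty)\to[0,\infty)$. A split test has *budget* $b$ if $N'\le nb(\tau/n)$. Put

$$H(b)=\int_0^1\frac{\mathrm dt}{b(t)}\in(0,\infty].$$

We allow the split test to have size $\alpha^\theta$, for a fixed $\theta>0$. The case $\theta=1$ compares tests at equal levels.

THEOREM 1. *(i) If $\theta H(b)<1$, and $b(t)>0$ for some $t>1$, then every benchmark is matched by a split test with budget $b$ and size $\alpha^\theta$.*

*(ii) If $\theta H(b)>1$, there is a benchmark, with power one and uniformly bounded densities on $\mathcal A$, for which the minimum power over $\mathcal A$ of every split test with budget $b$ and size $\alpha^\theta$ tends to zero.*

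PROOF. (i) By monotonicity,

$$\sum_{j=1}^{m+1}\frac1{m\,b(j/m)}\le\int_0^{1+2/m}\frac{\mathrm dt}{b(t)},$$

and the right side tends to $H(b)$ as $m\to\infty$. Fix $m$ and $\varepsilon$ such that $\theta$ times the left side is less than $(1-\varepsilon)^2$. For $j=1,\ldots,m+1$ let

$$n_j=\lfloor jn/m\rfloor,\qquad I_j=(n_{j-1},n_j],\qquad\Delta_j=\Delta_{I_j},\qquad N_j=\lfloor nb(j/m)\rfloor,$$

with $n_0=0$. These blocks cover $1,\ldots,n+D$ for large $n$.

Stop at $n_j$ for the first $j$ such that

$$(1-\varepsilon)^2N_j\Delta_j/|I_j|\ge\theta L,\tag{4.1}$$

and test against $\widehat f_{I_j}$ on the next $N_j$ observations. If no block qualifies, do the same with $j=m+1$. The budget is respected, since $n_j/n\le j/m$.

If no block qualifies, then for large $n$

$$\sum_j\Delta_j<\frac{\theta L}{(1-\varepsilon)^2}\sum_j\frac{|I_j|}{N_j}<L-\log2.$$

By (2.2), some block therefore qualifies with probability at least $P^n(R)-o(1)$. Apply (2.4) to each of the finitely many blocks. When we stop through (4.1), it gives

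$$\log\Lambda\ge\theta L/(1-\varepsilon)-o_p(L).$$

By Markov's inequality, the Neyman–Pearson test of size $\alpha^\theta$ has critical value at most $e^{\theta L}$. This proves (i).

(ii) The function $\theta/b$ is nondecreasing, is bounded away from zero, and has integral greater than one on $[0,1]$. Hence there are $\eta>0$ and a function $g$ as in Lemma 3 with $bg\le(1-\eta)\theta$ everywhere. To obtain $g$, truncate $(1-\eta)\theta/b$ at a high level, average it over short intervals $[t-\delta,t]$, with $b=b(0)$ on the negative axis, and keep the result constant after $t=1$.

Take the benchmark of Lemma 3. For each $t$, apply (3.1) to the split test multiplied by $1\{\tau=t\}$, with $N'=\lfloor nb(t/n)\rfloor$ and $a=\alpha^\theta1\{\tau=t\}$. Summing over $t$ bounds the average power over $\mathcal A$ by

$$e^{(1-\eta)\theta L}\alpha^\theta+Cb(0)n^2e^{-cn}\to0.\qquad\blacksquare$$

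*4.2. A fixed total sample size.* The constraint $\tau+N'\le\kappa n$ corresponds to $b(t)=(\kappa-t)_+$. Here $H(b)=\log\{\kappa/(\kappa-1)\}$ for $\kappa>1$, and $H(b)=\infty$ otherwise. Theorem 1 with $\theta=1$ gives the following.

COROLLARY. *If $\kappa>e/(e-1)$, every benchmark is matched by a split test of size $\alpha$ using at most $\kappa n$ observations in all. If $\kappa<e/(e-1)$, there is a benchmark with power one for which all such split tests have minimum power tending to zero.*

REMARK. For general $\kappa>1$, the critical fraction of the log-level that a split test can retain is

$$\theta=1\big/\log\{\kappa/(\kappa-1)\}.$$

Compare this with a rule that always spends $c_1n$ observations on estimation and $c_2n$ on testing, where $c_1+c_2=\kappa$. Its budget is $c_21\{t\le c_1\}$. By part (ii), it can serve all benchmarks only if $c_1\ge1$ and $\theta\le c_2\le\kappa-1$. With ten per cent more data than the competitor, such a rule can guarantee at most a tenth of the log-level, while the stopping rule (4.1) guarantees over 41 per cent. The ratio between the two guarantees is unbounded as $\kappa\downarrow1$. ■

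## 5. Fitting the density several times

*5.1. Schedules.* Suppose $N=\lfloor\kappa n\rfloor$ observations are available, and let $\widehat f_t$ be a density estimate based on the first $t$ of them. For a schedule $0\le t_1\le\cdots\le t_K\le t_{K+1}=N$, put

$$\Lambda(t_1,\ldots,t_K)=\prod_{j=1}^K\ \prod_{t_j<i\le t_{j+1}}\widehat f_{t_j}(X_i).$$

This is a prequential likelihood ratio, in the sense of Dawid (1984), which uses only $K$ fits. Its null mean is one. A *$K$-fit test* lists $Q$ schedules in advance, and rejects when the largest of their likelihood ratios exceeds $Q/\alpha$. It has level $\alpha$.

Let $U(s)$ be the expected number of independent uniform $(0,1)$ variables needed for their sum to exceed $s\ge0$, and put $U(s)=0$ for $s<0$. On $[0,\infty)$ the function $U$ is continuous and strictly increasing, with

$$U(0)=1,\qquad U'(s)=U(s)-U(s-1)\quad(s>0,\ s\ne1).\tag{5.1}$$

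It is classical (Feller, 1971, Chapter XI) that

$$U(K)=\sum_{j=0}^{K}\frac{(j-K)^je^{K-j}}{j!}=2K+\tfrac23+o(1).$$

Put $\kappa_K=U(K)/\{U(K)-1\}$, so that $\kappa_1=e/(e-1)$.

*5.2. A staircase problem.* For real numbers $0\le t_1\le\cdots\le t_{K+1}$, and a nondecreasing $g\ge0$, define the area

$$S(g;t)=\sum_{j=1}^K(t_{j+1}-t_j)g(t_j)=\sum_{j=1}^K(t_{K+1}-t_j)\{g(t_j)-g(t_{j-1})\},\tag{5.2}$$

where $g(t_0)$ is read as zero.

LEMMA 4. *Take $t_{K+1}=\kappa_K$.*

*(i) There is a random choice of $t_1\le\cdots\le t_K\le1$, not depending on $g$, for which $\mathrm ES(g;t)=\int_0^1g$.*

*(ii) There is a positive, continuous, nondecreasing $g$, constant on $[1,\infty)$, for which $S(g;t)\le\int_0^1g$ for all choices of $t_1,\ldots,t_K$.*

For $K=1$ this is the type of calculation that produces $e/(e-1)$ in the theory of on-line algorithms; see Karlin, Kenyon and Randall (2003).

PROOF OF (i). Let $V(s)=U(K-s)/\{U(K)-1\}$ and $T(s)=\kappa_K-V(s)$. Then $T$ increases from 0 to 1 on $[0,K]$, and equals $\kappa_K$ for $s>K$. By (5.1), $T(s+1)-T(s)=T'(s)$ almost everywhere on $[0,K]$. Take $t_j=T(\xi+j-1)$, with $\xi$ uniform on $(0,1)$. Then

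$$\mathrm ES(g;t)=\int_0^KT'(s)\,g(T(s))\,\mathrm ds=\int_0^1g.\qquad\blacksquare$$

Part (ii) is proved in the Appendix.

*5.3. The exact efficiency.*

THEOREM 2. *Let $K\ge1$ be fixed.*

*(i) If $\kappa>\kappa_K$, every benchmark is matched by a $K$-fit test of level $\alpha$ using $\lfloor\kappa n\rfloor$ observations.*

*(ii) If $\kappa<\kappa_K$, there is a benchmark, with power one and uniformly bounded densities on $\mathcal A$, such that for any estimates $\widehat f_t$,*

$$\min_{P\in\mathcal A}\Pr\big\{\max\Lambda(t_1,\ldots,t_K)\ge1/\alpha\big\}\to0,$$

*the maximum being over all schedules. In particular, all $K$-fit tests have minimum power tending to zero.*

PROOF. (i) Fix $m$ and $\varepsilon$ so that $(1-\varepsilon)\kappa>h\kappa_K$, where $h=1+2/m$. Use the blocks $I_1,\ldots,I_{m+1}$ from Theorem 1. At time $n_k$ use the estimate $\widehat f_{I_j}$ for which $\Delta_j$ is largest among $j\le k$, or the density 1 if none of these $\Delta_j$ is positive. List all schedules with $t_1,\ldots,t_K$ among $n_0,\ldots,n_{m+1}$. Their number $Q$ is at most $(m+2)^K$.

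Consider the random step function

$$g(t)=m\max\big(\{0\}\cup\{\Delta_j:j\le\min(mt,m+1)\}\big).$$

It satisfies $\int_0^hg\ge\sum_j\Delta_j$. By Lemma 4(i), rescaled by $h$, some staircase ending at $h\kappa_K$ has area at least $\int_0^hg$. By (5.2), moving its points down to the grid $\{0,1/m,\ldots,(m+1)/m\}$ does not reduce the area. Its last step is the highest, so prolonging this step to $\kappa$ multiplies the area by at least $\kappa/(h\kappa_K)$.

Now apply (2.4) to the finitely many pairs consisting of a block and a later stage of a listed schedule. For the schedule just found, on the event in (2.2),

$$\log\Lambda\ge\frac{(1-\varepsilon)\kappa}{h\kappa_K}L-o_p(L).$$

The coefficient of $L$ exceeds one, and the rejection threshold is $L+\log Q=L+O(1)$. This proves (i).

(ii) Take $g$ from Lemma 4(ii). A staircase ending at or before $\kappa$ has area at most $\int_0^1g-(\kappa_K-\kappa)g(0)$. After multiplying $g$ by a constant, we may thus assume that $\int_0^1g>1$, while all such areas are at most $1-\eta$ for some $\eta>0$.

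Take the corresponding benchmark from Lemma 3. For $t<t'\le N$, consider the event

$$\sum_{t<i\le t'}\log\widehat f_t(X_i)>L(t'-t)g(t/n)/n+\sqrt n.$$

Markov's inequality bounds its conditional size, and (3.1) then bounds its average probability over $\mathcal A$ by $e^{-\sqrt n}+CNe^{-cn}$. There are at most $(N+1)^2$ such events. Outside their union, every schedule has

$$\log\Lambda\le(1-\eta)L+K\sqrt n,$$

which is less than $L$ for large $n$. ■

## 6. Testing a composite hypothesis

For a simple null hypothesis, the loss disappears as the number of fits grows. An unknown nuisance distribution can prevent this.

Let $X=(Z,Y)$ with $Y\in\{0,1\}$. The null hypothesis says that $Y$ is a fair coin independent of $Z$, whose law is unspecified. This is the two-sample problem with random allocation. A *label ratio* is a function $r\ge0$ with $r(z,0)+r(z,1)=2$, that is, twice an estimate of $\Pr\{Y=y\mid Z=z\}$. A *plug-in test* with $N$ observations takes predictable label ratios $r_i$, and rejects if

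$$\prod_{i\le t}r_i(X_i)\ge1/\alpha\quad\text{for some }t\le N.$$

It has level $\alpha$, by the martingale maximal inequality. For related tests see Shekhar and Ramdas (2024) and Ramdas (2026). A single fit is the case where $r_i=1$ up to some time, and $r_i$ is one fixed estimate thereafter.

THEOREM 3. *(i) Let $R\subset\mathcal X^n$ have level $\alpha$ under every null distribution, where $0<\alpha\to0$, and let $\kappa>2$. There is a plug-in test of level $\alpha$, with $\lfloor\kappa n\rfloor$ observations and a single fit, whose power is at least $P^n(R)-o(1)$ uniformly over all $P$.*

*(ii) If $\kappa<2$, there are regions $R$ of level $\alpha=2^{-n}$, and sets $\mathcal A$ on which their power tends uniformly to one, such that every plug-in test of level $\alpha$ with $\lfloor\kappa n\rfloor$ observations has minimum power tending to zero.*

The martingale of Lemma 1 cannot be computed here, since it involves the law of $Z$. We construct leave-one-out predictions instead, and convert them into sequential ones with a reverse martingale. This last device is taken from Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy (2023).

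PROOF. (i) Fix $\varepsilon$ with $(1-\varepsilon)^2(\kappa-1-\varepsilon)>1+\varepsilon$. Let $h=\lceil\varepsilon n\rceil$ and $I=(n,n+h]$. Let $\mathcal G_t$ be generated by the symmetric functions of $X_1,\ldots,X_t$, together with $X_{t+1},X_{t+2},\ldots$.

For $t\in I$, let $\phi_t$ be the fraction of ordered $n$-tuples of distinct indexes from $1,\ldots,t$ whose observations fall in $R$. Let $a_t$ be the average of $\phi_t$ over all $2^t$ assignments of labels. Then $\phi_t=\mathrm E\{1_R(X_1,\ldots,X_n)\mid\mathcal G_t\}$. Decomposing according to the largest $t\in I$ with $\phi_t\le1/L$ gives

$$\Pr\{(X_1,\ldots,X_n)\in R,\ \min_{t\in I}\phi_t\le1/L\}\le1/L.$$

Similarly $a_t$ is a reverse martingale. Its mean is the size of $R$ under the null distribution having the same law of $Z$ as $P$. Hence $\Pr\{\max_{t\in I}a_t\ge\alpha L\}\le1/L$. So when $R$ rejects, apart from an event of probability at most $2/L$,

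$$u_t=\log\frac{\alpha+\phi_t}{\alpha+a_t}\ge L-\log\{L(1+L)\}\quad\text{for all }t\in I.\tag{6.1}$$

Fix $t\in I$. For $S\subset\{1,\ldots,t\}$, let $F_S$ be the average of $\alpha+\phi_t$ over the labels outside $S$. Order the indexes uniformly at random, and let $S_i$ be the set of those preceding $i$. Let $r^{(i)}$ be the mean of $F_{S_i\cup\{i\}}/F_{S_i}$ over the orderings. As a function of $X_i$ this is a label ratio. By symmetry it equals $r(X_i;X_{-i})$, for a single function $r$ which is symmetric in the other $t-1$ observations. Set $r_t(x)=r(x;X_1,\ldots,X_{t-1})$. Exchangeability, Jensen's inequality and telescoping give

$$\mathrm E\{\log r_t(X_t)\mid\mathcal G_t\}=t^{-1}\sum_{i=1}^t\log r^{(i)}\ge u_t/t.$$

Let $\rho_t=\varepsilon+(1-\varepsilon)r_t$ and $\lambda=\varepsilon/(4\log2)$. By (2.3), and since $r^\lambda-1\ge\lambda\log r$, the variable

$$W_t=\rho_t(X_t)^{-\lambda}\exp\{(1-\varepsilon)\lambda u_t/t\}$$

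has $\mathrm E(W_t\mid\mathcal G_t)\le1$. It is also $\mathcal G_{t-1}$-measurable. Conditioning on $\mathcal G_{n+1},\mathcal G_{n+2},\ldots$ in turn shows that $\mathrm E\prod_{t\in I}W_t\le1$. Therefore

$$\sum_{t\in I}\log\rho_t(X_t)\ge(1-\varepsilon)\sum_{t\in I}u_t/t-O_p(1),$$

uniformly in $P$.

Apply Lemma 2 to the $\rho_t$, with $J=\log2$ and $I'=(n+h,\lfloor\kappa n\rfloor]$. The resulting estimate is a label ratio. When (6.1) holds, its log-likelihood ratio on $I'$ is at least

$$(1-\varepsilon)^2\frac{|I'|}{n+h}L-o_p(L).$$

The coefficient of $L$ has a limit greater than one, which proves (i).

(ii) Fix $m\ge3$ with $\kappa<1+(m-2)/(m+1)$, and put $k=(m-1)n$. For $s\in\mathbb F_2^k$, define $P_s$ by drawing independent uniform vectors $v_0,\ldots,v_m\in\mathbb F_2^k$ and setting

$$Z=(v_0,\ldots,v_m,\langle s,v_1\rangle,\ldots,\langle s,v_m\rangle),\qquad Y=\langle s,v_0\rangle.$$

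Let $R$ reject when the $mn$ linear equations contained in $Z_1,\ldots,Z_n$ have a unique solution, and all $n$ labels agree with it. Its size is at most $2^{-n}$ under every null distribution. Under $P_s$ it rejects whenever the $mn$ vectors span $\mathbb F_2^k$, which has probability at least $1-2^{-n}$.

Now draw $s$ uniformly. The first $t_0=\lfloor(m-2)n/(m+1)\rfloor$ observations contain at most $k-n$ vectors. Except with probability $2^{-n}$ these are linearly independent, and their inner products with $s$ are then independent fair bits. The law of these observations is therefore within $2^{-n}$ in total variation of the uniform law, which satisfies the null hypothesis.

With probability at least $1-1/n-2^{-n}$, the running product of any plug-in test thus stays below $n$ up to time $t_0$. Each later factor is at most two. Up to time $\kappa n$, the product then stays below $n2^{(\kappa n-t_0)_+}$, which is less than $2^n$ for large $n$. ■

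## 7. Concluding remarks

*7.1. Where the loss comes from.* A test using all the data can act on a feature of the alternative as soon as it becomes visible. A split test must choose between exploiting a modest estimate for a long time and a better one briefly. The worst problems make all these choices equally rewarding. With total sample size $\kappa n$, the evidence per observation then grows like $1/(\kappa-t)$, and integrating this curve produces the logarithm. In the example of Section 6 there is another source of loss. Later covariates make earlier labels informative, and a plug-in test cannot go back to use them.

*7.2. The estimators.* Our estimates are built from the conditional rejection probabilities of the competing test, and may be expensive to compute. The theorems assess the principle of estimating the likelihood ratio. They do not assert that a particular kernel or log-linear estimator attains the bounds.

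*7.3. Questions left open.* The constants are worst cases over levels tending to zero, and the extremal examples have exponentially small levels. The sharp constants at a fixed level are not determined here. For $K\ge2$, it also remains to find the constant when the fitting times must be stopping times. Theorem 2(ii) shows that it is at least $\kappa_K$, for tests with threshold $1/\alpha$.

## Appendix

*Proof of Lemma 3.* Fix $\gamma$ with $1<\gamma<\int_0^1g$. Choose $\delta>0$ such that $g(x+\delta)\le\gamma g(x)$ for all $x\ge0$, and $A$ such that $A\int_0^1g-1>A\gamma$. Let $G=\lfloor Ag\rfloor$ and $B=G(1)$. For $j=1,\ldots,B$ put

$$c_j=\min\{x\ge0:G(x)\ge j\},\qquad k_j=\lceil nc_j\rceil\le n.$$

An observation consists of $B$ pairs $(v_j,y_j)\in\mathbb F_2^{k_j}\times\mathbb F_2$, and $P_0$ is uniform. For $s=(s_1,\ldots,s_B)$, with $s_j\in\mathbb F_2^{k_j}$, let $P_s$ have density

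$$\prod_{j=1}^B(1+\psi_{j,s_j}),\qquad\psi_{j,s_j}=(-1)^{y_j+\langle s_j,v_j\rangle}.$$

These distributions form $\mathcal A$, and $\|P_s\|=2^B$.

Let $R$ reject if, for every $j$, some $s_j$ satisfies $y_j=\langle s_j,v_j\rangle$ in all $n$ observations. Its power is one on $\mathcal A$. A union bound within each component shows that its size is at most $\alpha=\prod_j2^{k_j-n}$. Thus

$$L/\log2=n\int_0^1G+O(1)\ge nA\gamma$$

for large $n$, and consequently

$$G(t/n+\delta)\log2\le Lg(t/n)/n.\tag{A.1}$$

Call component $j$ *hidden* if $c_j>t/n+\delta$. Condition on $X_1,\ldots,X_t$, on the external randomisation, and on those $s_j$ which are not hidden. This fixes $\widehat f$, the test $\phi$ and its size $a$. The hidden $s_j$ are then independent, each uniform on an affine space of dimension at least $k_j-t>\delta n$.

Let $\bar P$ be obtained from $P_s$ by deleting the hidden factors. It is fixed by the conditioning, and $\bar P\le2^{G(t/n+\delta)}P_0$. By (A.1),

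$$\int\phi\,\mathrm d\bar P^{N'}\le\exp\{LN'g(t/n)/n\}\,a.\tag{A.2}$$

If $t\ge n$, nothing is hidden and we are done.

Otherwise we use an orthogonality argument familiar from statistical query lower bounds (Blum et al., 1994). For a fixed set $E\subset\mathcal X$,

$$P_s(E)-\bar P(E)=\sum_S\int_E\prod_{j\in S}\psi_{j,s_j}\,\mathrm d\bar P,$$

where $S$ runs through the nonempty sets of hidden components. For each $S$, the products belonging to different values of $(s_j)_{j\in S}$ are orthonormal in $L^2(\bar P)$. Each value has conditional probability at most $2^{-\delta n}$. By Bessel's inequality each term has mean square at most $2^{-\delta n}$, so

$$\mathrm E|P_s(E)-\bar P(E)|\le2^{B-\delta n/2}.$$

Let $d$ be the maximum of $P_s(E)-\bar P(E)$ over the upper level sets $E$ of $\widehat f$, including the empty set. These sets form a finite chain. Put $M=\lceil2^{\delta n/4}\rceil$, and for $l=1,\ldots,M$ let $E_l$ be the largest level set with $\bar P(E_l)\le l/M$. Every level set is contained in some $E_l$ whose $\bar P$-probability exceeds its own by at most $1/M$. Therefore

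$$\mathrm Ed\le M2^{B-\delta n/2}+1/M\le2^{B+2-\delta n/4}.$$

For any nondecreasing $[0,1]$-valued function of $\widehat f$, the $P_s$-mean exceeds the $\bar P$-mean by at most $d$. Replacing $P_s$ by $\bar P$ in one coordinate at a time gives

$$\int\phi\,\mathrm dP_s^{N'}\le\int\phi\,\mathrm d\bar P^{N'}+N'd.$$

Taking expectations and using (A.2) proves (3.1). ■

*Proof of Lemma 4(ii).* With $V$ and $T$ as in part (i), define $g(T(s))=U(s)$ for $0\le s\le K$, and $g=U(K)$ on $[1,\infty)$. By (5.2), replacing each of $t_1,\ldots,t_K$ by its minimum with 1 does not reduce the area. We may thus take $t_j=T(s_j)$ with $0\le s_1\le\cdots\le s_K\le K$.

Let $\nu_1$ and $\nu_2$ be the measures on $[0,K]$ with $\nu_1[0,s]=U(s)$ and $\nu_2[s,K]=V(s)$. The first has an atom at 0 and the second has an atom at $K$. Regard $\nu=\nu_1\times\nu_2$, restricted to pairs $v\le w$, as a measure on closed intervals $[v,w]$. With $s_{K+1}=\infty$,

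$$S(g;t)=\sum_{j=1}^K\nu_1[0,s_j]\,\nu_2[s_j,s_{j+1})=\nu\{[v,w]\text{ contains at least one of }s_1,\ldots,s_K\}.$$

Call an interval short if its length is less than one, and long otherwise. The measure of the short intervals containing a point $s\in[0,K]$ is

$$c(s)=1\{s<1\}\{V(s)-V(1)\}+\int_{(s-1)_+}^s\{V(s)-V(v+1)\}U'(v)\,\mathrm dv.$$

This function is Lipschitz continuous. Almost everywhere,

$$c'(s)=V'(s)\{U(s)-U(s-1)\}+\{V(s)-V(s+1)\}U'(s).$$

By (5.1), the first expression in braces is $U'(s)$ and the second is $-V'(s)$. Hence $c(s)$ is a constant $c$, and for every choice of points

$$S(g;t)\le\nu\{\text{long intervals}\}+Kc.$$

For $0<\xi<1$, the points $s_j=\xi+j-1$ meet every long interval in $[0,K]$, and meet no short interval twice. They therefore attain this bound. By part (i), the mean of their areas over $\xi$ is $\int_0^1g$. So the bound equals $\int_0^1g$. ■

## References

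Aden-Ali, I., Cherapanamjeri, Y., Shetty, A. and Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. *Proceedings of the 64th IEEE Symposium on Foundations of Computer Science*.

Barron, A.R. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation* (T.M. Cover and B. Gopinath, eds.), 85–91. Springer, New York.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *Proceedings of the 26th ACM Symposium on Theory of Computing*, 253–262.

Cesa-Bianchi, N., Conconi, A. and Gentile, C. (2004). On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory* **50**, 2050–2057.

Claeskens, G. and Hjort, N.L. (2004). Goodness of fit via non-parametric likelihood ratios. *Scandinavian Journal of Statistics* **31**, 487–513.

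Cox, D.R. (1975). A note on data-splitting for the evaluation of significance levels. *Biometrika* **62**, 441–444.

Dawid, A.P. (1984). Statistical theory: the prequential approach. *Journal of the Royal Statistical Society, Series A* **147**, 278–292.

Dunn, R., Ramdas, A., Balakrishnan, S. and Wasserman, L. (2023). Gaussian universal likelihood ratio testing. *Biometrika* **110**, 319–337.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

Gerber, P.R., Han, Y. and Polyanskiy, Y. (2023). Minimax optimal testing by classification. arXiv:2306.11085.

Karlin, A.R., Kenyon, C. and Randall, D. (2003). Dynamic TCP acknowledgment and other stories about $e/(e-1)$. *Algorithmica* **36**, 209–224.

Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli* **30**, 683–711.

Koning, N.W. and van Meer, S. (2025). Anytime validity is free: inducing sequential tests. arXiv:2501.03982.

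Moran, P.A.P. (1973). Dividing a sample into two parts: a statistical dilemma. *Sankhyā, Series A* **35**, 329–333.

Ramdas, A. (2026). Log-optimal two-sample testing by betting. arXiv:2611.19062.

Shekhar, S. and Ramdas, A. (2024). Nonparametric two-sample testing by betting. *IEEE Transactions on Information Theory* **70**, 1178–1203.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *Proceedings of the National Academy of Sciences* **117**, 16880–16890.

Yao, A.C. (1982). Theory and applications of trapdoor functions. *Proceedings of the 23rd IEEE Symposium on Foundations of Computer Science*, 80–91.

arXiv:2612.37368. Gaffke likelihood ratio test and universal inference. Preprint.

arXiv:2612.44988. Adaptive sample splitting for large-scale testing of composite hypotheses. Preprint.
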